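\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{The best H\"older exponent of a planar function under a change of variable, and a topological optimality result for anisotropic self--similar textures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every continuous real function $f$ on the plane, we determine the supremum of the exponents $\alpha\le 1$ such that $f\circ\varphi$ is locally $\alpha$--H\"older for some homeomorphism $\varphi$. It is given by covering numbers built from the $p$--variation of $f$ along paths. We then prove that, for a planar operator scaling Gaussian field whose anisotropy matrix has trace $2$, this supremum is almost surely the Hurst index. Thus the optimal H\"older exponent of Clausel and Vedel is a topological invariant of the texture, whereas a change of variable depending on the sample path makes the isotropic analysis as close to optimal as desired.
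\end{abstract}

\section{Introduction and motivations}

Many images, such as bone radiographs, fracture surfaces or sections of aquifers, show textures which are both self--similar and anisotropic. Operator scaling Gaussian fields~\cite{BE03,BMS07} describe them by a matrix $E_0$ of trace $2$ and a Hurst index $H_0$. The usual H\"older exponent of such a field is $H_0/\lambda_{\max}$, where $\lambda_{\max}\ge1$ is the largest real part of an eigenvalue of $E_0$. Clausel and Vedel~\cite{CVa,CVb} proved that, when the anisotropy of the analyzing space varies, the largest critical exponent is $H_0$ and is obtained for $E_0$. This principle underlies the estimators of~\cite{RCVJA}.

Their optimization is over linear geometries. However, a texture is often seen through a nonlinear deformation~\cite{AC09}, and it comes with no preferred coordinates. To find the sharpest measure of its smoothness, one is led to the following question. \emph{How smooth can a given function on the plane be made by a homeomorphic change of variable?}

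On an interval the answer is classical: a continuous function can be made $1/p$--H\"older if and only if it has finite $p$--variation (see~\cite{FV10}, and~\cite{LP85,GNW97,Pic08} for further developments). In several variables, persistent homology provides necessary conditions, since a H\"older function cannot have too many local extrema of a given height~\cite{CEHM10,Per20,BPPPSS}. Perez~\cite{Per20} discusses this bound in relation with changes of variable. These conditions are not sufficient, and we know of no earlier characterization in the plane.

In this paper we give such a characterization, up to the endpoint exponent (Theorem~\ref{t:det}). We then apply it to operator scaling fields (Theorem~\ref{t:opt}). No homeomorphism and no anisotropy gives a H\"older exponent larger than $H_0$, but every exponent below $H_0$ is reached in the \emph{isotropic} scale. The probabilistic reason is that the field, although rough along every straight line, has finite $p$--variation along a rich family of random curves, for any $p>1$.

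Several ideas used below have earlier sources. Building a H\"older map by placing small squares in a large one, and sending the remainder onto a graph, goes back to Kaufman~\cite{Kau79} and was developed by Wenger and Young~\cite{WY18}. Such maps are far from injective, and much of our work consists in obtaining a homeomorphism. G.~Miermont has announced a result of the same nature for one specific random surface: the Brownian sphere has H\"older parametrizations of every order below $1/2$. Our dissection lemma is a continuous relative of the planar separator theorem~\cite{LT79}. Counting crossings to obtain curves in the limit, and exploiting the monotonicity of a number of clusters, come from percolation theory~\cite{AB99,AKN87}.

Section~\ref{s:model} describes the model and Section~\ref{s:smooth} the notions of smoothness. The results are stated in Section~\ref{s:main} and proved in Sections~\ref{s:p1} and~\ref{s:p2}.

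Throughout, $\mathcal E_2^+$ is the set of real $2\times2$ matrices of trace $2$ whose eigenvalues have positive real parts. A \emph{path} is a continuous map defined on $[0,1]$, and an \emph{arc} is an injective path. Rectangles are closed and parallel to the axes. We abbreviate ``piecewise linear'' to PL.

\section{Presentation of the studied model}\label{s:model}

Let $E_0\in\mathcal E_2^+$ and $0<H_0<\min_{\lambda\in Sp(E_0)}\mathrm{Re}\,\lambda$, so that $H_0<1$. Let $\rho$ be continuous on $\R^2$ and positive outside the origin, with $\rho(a^{E_0^t}\xi)=a\rho(\xi)$ for all $a>0$. We consider the continuous version of the real Gaussian field
\begin{equation}\label{e:model}
X(x)=\int_{\R^2}\bigl(e^{i\langle x,\xi\rangle}-1\bigr)\rho(\xi)^{-H_0-1}\,d\widehat W(\xi)
\end{equation}
constructed in~\cite{BMS07}. We shall use the following properties.
\begin{enumerate}
\item[(X1)] For $x\in\R^2$ and $r>0$, the field $u\mapsto r^{-H_0}\bigl(X(x+r^{E_0}u)-X(x)\bigr)$ has the law of $X$.
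\item[(X2)] For some $\beta\in(0,1)$, the $\beta$--H\"older constant of $X$ on any compact set has moments of all orders.
\item[(X3)] Every $b\in C_c^\infty(\R^2\setminus\{0\})$ lies in the Cameron--Martin space of $X$, and its norm there is bounded by a constant times a fixed Sobolev norm.
\end{enumerate}
The first two follow from~\cite{BMS07} and Kolmogorov's criterion. For the third, the squared norm is at most $C\int|\widehat b|^2\rho^{2H_0+2}$, and $\rho$ has polynomial growth.

A typical example is $E_0=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\rho(\xi)=|\xi_1|^{1/\lambda_1}+|\xi_2|^{1/\lambda_2}$. Jordan blocks and complex eigenvalues are also allowed.

\section{Topological concepts of smoothness}\label{s:smooth}

Let $f:\R^2\to\R$ be continuous. We agree that $\sup\emptyset=0$.

\begin{definition}\label{d:holder}
For $D\in\mathcal E_2^+$, the exponent $\alpha_{f,loc}(D)$ is the supremum of those $s>0$ for which, on every compact set $K$,
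\[
|f(x+r^Du)-f(x)|\le C_K\,r^s\qquad(x\in K,\ |u|\le1,\ 0<r\le1).
\]
The \emph{topological H\"older exponent} of $f$ is
\[
\alpha_{\rm top}(f)=\min\Bigl(1,\ \sup_\varphi\alpha_{f\circ\varphi,loc}(\mathrm{Id})\Bigr),
\]
where $\varphi$ ranges over the homeomorphisms of $\R^2$.
\end{definition}

When $s$ is smaller than the real parts of the eigenvalues of $D$, the first condition defines the local anisotropic H\"older space of~\cite{CVa,CVb}.

For $p\ge1$ and a function $g$ on an interval, let
\[
\|g\|_p=\sup_{t_0<\dots<t_n}\Bigl(\sum_i|g(t_i)-g(t_{i-1})|^p\Bigr)^{1/p}.
\]
The \emph{$p$--cost} of a path $\gamma$ is $\|f\circ\gamma\|_p$. We recall some standard facts~\cite[Chapter~5]{FV10}. The seminorm $\|g\|_p$ is nonincreasing in $p$, subadditive under concatenation, and lower semicontinuous under pointwise convergence. If $g$ is continuous and $\|g\|_p<\infty$, then $\|g_{|[s,t]}\|_p^p$ is a continuous superadditive function of $[s,t]$. Consequently, a path of $p$--cost less than $c$ can be reparametrized, by a homeomorphism of $[0,1]$, so that $f\circ\gamma$ has $1/p$--H\"older constant less than $c$.

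\begin{definition}
Let $N_p(K,\eps,\delta)$ be the least cardinality of a set $Z\subset\R^2$ such that every point of $K$ is joined to $Z$ by a path of $p$--cost less than $\eps$ and diameter less than $\delta$. We say that $f$ \emph{has property $\mathcal P(p,q)$} if, for every compact set $K$ and every $\delta>0$,
\[
N_p(K,\eps,\delta)=O(\eps^{-q})\qquad(\eps\to0).
\]
\end{definition}

No uniformity in $K$ or $\delta$ is required, so this property is invariant under homeomorphisms. The paths may overlap and cross each other in an arbitrary way.

\section{Statement of our main results}\label{s:main}

\begin{theorem}\label{t:det}
Let $f:\R^2\to\R$ be continuous.
\begin{enumerate}
\item If $f\circ\varphi$ is locally $\alpha$--H\"older for a homeomorphism $\varphi$ and some $\alpha\in(0,1]$, then $f$ has property $\mathcal P(1/\alpha,2/\alpha)$.
\item If $f$ has property $\mathcal P(p,q)$ with $p\ge1$ and $q>0$, then for every positive $\alpha<\min(1/p,2/q)$ there is a homeomorphism $\varphi$ of $\R^2$ such that $f\circ\varphi$ is locally $\alpha$--H\"older.
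\end{enumerate}
In particular,
\[
\alpha_{\rm top}(f)=\sup\{1/p:\ p\ge1,\ f\text{ has property }\mathcal P(p,2p)\}.
\]
\end{theorem}

\begin{theorem}\label{t:opt}
Let $X$ be the field~\eqref{e:model}. Almost surely, the following statements hold.
\begin{enumerate}
\item For every homeomorphism $\varphi$ of $\R^2$ and every $D\in\mathcal E_2^+$, one has $\alpha_{X\circ\varphi,loc}(D)\le H_0$.
\item $X$ has property $\mathcal P(p,q)$ for all $p>1$ and $q>2/H_0$. For each $p>1$, any two distinct points are joined by an arc along which $X$ has finite $p$--variation.
\item $\alpha_{\rm top}(X)=H_0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:opt} separates the two parts of the optimality principle of~\cite{CVb}, in the H\"older scale.
\begin{itemize}
\item The optimal value $H_0$ is topological. It can be read from one sample path known only up to an arbitrary homeomorphism.
\item The advantage of $E_0$ over the identity matrix is not topological. It disappears when all coordinate systems are allowed.
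\end{itemize}
We do not claim that the supremum defining $\alpha_{\rm top}$ is attained. In the two following remarks $E_0=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_1<\lambda_2$.

\begin{remark}
Statement~3 does not follow from anisotropic regularity alone. Let $g$ be a sample path of fractional Brownian motion of index $H_0/\lambda_2$, and let $f(x)=g(x_2)$. Then $\alpha_{f,loc}(E_0)=H_0$. But every path on which $x_2$ is not constant has infinite $p$--cost for $p<\lambda_2/H_0$, so $\alpha_{\rm top}(f)=H_0/\lambda_2$.
\end{remark}

\begin{remark}
The homeomorphisms must depend on the sample path. Suppose that $\varphi=(\varphi_1,\varphi_2)$ is deterministic and that $X\circ\varphi$ is $s$--H\"older on a square with positive probability. Its Gaussian increments then have variance $O(|x-y|^{2s})$ there. Since $\E X(z)^2\ge c|z_2|^{2H_0/\lambda_2}$ by homogeneity, $\varphi_2$ is H\"older of order $s\lambda_2/H_0$. As $\varphi_2$ is not constant, $s\le H_0/\lambda_2$.
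\end{remark}

\section{Proof of Theorem~\ref{t:det}}\label{s:p1}

For the first statement, cover $\varphi^{-1}(K)$ by $O(\eps^{-2/\alpha})$ discs of radius $c\eps^{1/\alpha}$. If $c$ and $\eps$ are small, the images of their radii have $(1/\alpha)$--cost less than $\eps$ and diameter less than $\delta$.

The rest of this section proves the second statement. We first show that a path can be moved off a boundary at almost no cost. We then cut a Jordan domain into a controlled number of cheaper ones, and finally lay these out in a square. We use freely the Schoenflies theorem and elementary PL topology of the plane~\cite{Moi77}.

\subsection{Two lemmas on paths}

A \emph{crossing} of a rectangle is a path in it joining two prescribed opposite sides. The region between two concentric squares is the union of four maximal rectangles. A \emph{frame} consists of a lengthwise crossing of each of them. It separates the open inner square from the exterior of the outer one.

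We shall often \emph{erase loops}. Given a path with distinct endpoints, there is a family of disjoint open intervals, at the two ends of each of which the path takes the same value, with the following property: stopping the path during these intervals gives a weakly monotone parametrization of an arc. This operation increases neither the costs, nor the diameter, nor the H\"older constants of $f\circ\gamma$.

\begin{lemma}\label{l:taut}
Let $F$ be a continuous PL function on a rectangle $R$.
\begin{enumerate}
\item For $x,y\in R$ there is a path $\gamma$ in $R$ from $x$ to $y$ such that, for every path $\sigma$ in $R$ from $x$ to $y$, one has $F\circ\gamma=F\circ\sigma\circ\psi$ for some nondecreasing map $\psi$.
\item Let $n(t)$ be the number of components of $\{F=t\}$ which avoid the two vertical sides and separate them. There is a left--right crossing $\gamma$ with $\|F\circ\gamma\|_1\le\int n(t)\,dt$.
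\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi:R\to T$ collapse each component of each level set to a point. The quotient $T$ is a finite graph, the Reeb graph of $F$ (see~\cite[Chapter~VI]{EH10}). The fibres are connected polyhedra, and an edge of $T$ lying between two consecutive vertex values of $F$ lifts to a segment. Hence every edge path of $T$ lifts if pauses are allowed. Since $R$ is simply connected, $T$ is a tree.

For the first claim, let $\gamma$ lift the arc from $\pi(x)$ to $\pi(y)$, and let $\psi(t)$ be the first time at which $\pi\circ\sigma$ reaches $\pi(\gamma(t))$. For the second, lift the shortest arc, possibly a point, between the images of the two sides. Its interior points are components counted by $n$, and the variation of $F$ along it is the integral of the number of its points at level $t$.
\end{proof}

A \emph{$\tau$--profile} of a path $\gamma$ is a function $g$ on $[0,1]$, not necessarily continuous, with $|g-f\circ\gamma|\le\tau$. Two closed sets are \emph{virtually joined in $K$ at $p$--cost $c$} if, for every $\tau>0$, they are joined by a path in $K$ having a $\tau$--profile $g$ with $\|g\|_p\le c$. Consider the condition
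\begin{enumerate}
\item[(G$_{p_0}$)] any two opposite sides of any rectangle with rational vertices are virtually joined in it at finite $p_0$--cost.
\end{enumerate}
By sampling and linear interpolation, the profiles in this condition may be taken continuous.

\begin{lemma}\label{l:relax}
Assume {\rm(G$_{p_0}$)} and let $p>p_0\ge1$. Suppose that two closed sets are virtually joined in a compact set $K$ at $p$--cost $c$. Then, for every $\eta>0$, they are joined within distance $\eta$ of $K$ by a path of $p$--cost at most $c+\eta$.
\end{lemma}

\begin{proof}
Put $\delta_j=2^{-j}\eta$ for $j\ge1$. Place a small frame around each square of a fine grid near $K$. This gives numbers $J_j,L_j$ such that, for every $\tau$, there are $J_j$ paths with the following properties. Each has diameter at most $\delta_j$ and a continuous $\tau$--profile $w$ with $\|w\|_{p_0}^{p_0}\le L_j$. Moreover, any path within distance $\eta$ of $K$ which avoids them has diameter at most $\delta_j$. Cut each of them into $N_j$ \emph{wires} on which $\|w\|_{p_0}^{p_0}\le L_j/N_j$. The integers $N_j$ will not depend on $\tau$.

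Fix $\tau$ and start from a path and a profile given by the hypothesis. We modify them in stages. Before stage $j$, the path consists of $n_{j-1}$ pieces, parametrized by equal intervals, with $n_0=1$. Treat each piece as follows. Follow it until the first time $a$ at which it meets a wire. Go along this wire to the point of the last visit of the piece to it. Resume the piece from that last visit, and continue in the same way with the wires not yet used.

Each wire is used at most once, and the retained parts meet the wires only at their ends. The piece thus becomes a concatenation of $2J_jN_j+1$ paths, some possibly constant, of diameter at most $\delta_j$. Parametrize them by equal subintervals and set $n_j=(2J_jN_j+1)n_{j-1}$.

Keep the old profile $g$ on the retained parts. Inside an inserted part, use $g(a)$ plus the increment of $w$ from the starting point. The error of the profile increases by at most $2\tau$. The new profile is $g\circ\psi+e$, where $\psi$ is nondecreasing and $e$ is supported by at most $n_{j-1}J_jN_j$ disjoint intervals. On each of them, $\sup|e|$ and $\|e\|_p$ are at most $(L_j/N_j)^{1/p_0}$. Therefore
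\[
\|e\|_p^p\le C_p\,n_{j-1}J_jN_j\,(L_j/N_j)^{p/p_0}.
\]
Since $p>p_0$, we can choose $N_j$ so that $\|e\|_p\le2^{-j}\eta$.

Let $\gamma_k$ be the path obtained after $k$ stages with $\tau=k^{-2}$. It stays within distance $\eta$ of $K$, and it has a $(2k+1)k^{-2}$--profile $g_k$ with $\|g_k\|_p\le c+\eta$. For $j\le k$, its $n_j$ pieces of stage $j$ have diameter at most $\delta_j+2\sum_{i>j}\delta_i=3\delta_j$. The sequence $(\gamma_k)$ is therefore equicontinuous. By lower semicontinuity, any uniform limit point has the required cost.
\end{proof}

\subsection{Moving an arc off the boundary}

From now on $f$ has property $\mathcal P(p_0,q_0)$ and $\alpha<\min(1/p_0,2/q_0)$. We fix exponents
\[
p_0<p_1<p<1/\alpha,\qquad \max(q_0,p)<q<2/\alpha .
\]

\begin{lemma}\label{l:loc}
If $y\to x$, then $y$ is joined to $x$ by a path whose $p_0$--cost and diameter tend to $0$. Hence any two points of a connected open set are joined in it at finite $p_0$--cost, and {\rm(G$_{p_0}$)} holds.
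\end{lemma}

\begin{proof}
Let $d(x,y)\in[0,\infty]$ be the infimum of $\|f\circ\gamma\|_{p_0}+\diam\gamma$ over the paths from $x$ to $y$. It is a distance, possibly infinite, and $d(x,y)\ge|x-y|$. By assumption, a closed Euclidean disc is totally bounded for $d$. It is also complete: if $\sum d(x_n,x_{n+1})<\infty$, concatenating almost optimal paths gives a path to the Euclidean limit, and its tails have small cost and diameter. So the disc is compact for $d$, and the two topologies coincide on it. The other claims follow by chaining.
\end{proof}

The next lemma is the point where we use that $f$ is real valued.

\begin{lemma}\label{l:push}
Let $\Omega\subset\R^2$ be homeomorphic to an open disc, let $x,y\in\Omega$, and let $\gamma$ be a uniform limit of paths in $\Omega$ from $x$ to $y$. For every $\eta>0$ there is a path in $\Omega$ from $x$ to $y$ of $p_1$--cost at most $\|f\circ\gamma\|_{p_1}+\eta$.
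\end{lemma}

\begin{proof}
Choose in $\Omega$, from $x$ to $y$, a path $\gamma_0$ of finite $p_0$--cost $C_0$, and then a path $\gamma_1$ with $|f\circ\gamma_1-f\circ\gamma|\le\tau_0$. Let $K\subset\Omega$ be a closed topological disc containing both, and identify it with a square. Given $\tau\le\tau_0$, take a PL function $F$ on $K$ with $|F-f|\le\tau$. Lemma~\ref{l:taut} gives a path $\gamma_*$ in $K$ and nondecreasing maps $\psi_0,\psi_1$ with
\[
F\circ\gamma_*=F\circ\gamma_0\circ\psi_0=F\circ\gamma_1\circ\psi_1 .
\]
Then $g=f\circ\gamma_0\circ\psi_0$ is a $2\tau$--profile of $\gamma_*$, with $\|g\|_{p_0}\le C_0$ and $|g-f\circ\gamma\circ\psi_1|\le3\tau_0$. In any partition, at most $(C_0/\kappa)^{p_0}$ increments of $g$ exceed $\kappa$. Separating them from the others yields
\[
\|g\|_{p_1}\le\|f\circ\gamma\|_{p_1}+6\tau_0(C_0/\kappa)^{p_0/p_1}+\bigl(C_0^{p_0}\kappa^{p_1-p_0}\bigr)^{1/p_1}.
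\]
Choose $\kappa$, and then $\tau_0$, so that the last two terms add up to less than $\eta/2$. As $K$ does not depend on $\tau$, Lemma~\ref{l:relax} concludes the proof.
\end{proof}

Call a path $\sigma$ \emph{admissible} if $f\circ\sigma$ is $1/p_1$--H\"older. We write $[g]$ for the H\"older constant of $g$ for the smaller exponent $1/p$.

Let $\Gamma$ be a finite connected plane graph whose edges are admissible arcs, and let $\Omega$ be a bounded face. There is a continuous finite--to--one map $h:\overline\DD\to\overline\Omega$ which is a homeomorphism from the unit disc $\DD$ onto $\Omega$ and follows the boundary walk of $\Omega$ on $\partial\DD$. We call it a \emph{model} of the face. In the model we write $f$ for $f\circ h$.

\begin{lemma}\label{l:copy}
In the model of a face, the following statements hold.
\begin{enumerate}
\item If $y\to x$ in $\overline\DD$, then $y$ is joined to $x$ in $\overline\DD$ by a path whose $p_1$--cost and diameter tend to $0$.
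\item Every admissible arc $\sigma$ in $\overline\DD$ is a uniform limit of admissible arcs $\sigma_n$ with the same endpoints, such that $\sigma_n((0,1))\subset\DD$ and $[f\circ\sigma_n-f\circ\sigma]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $x\in\DD$ this is Lemma~\ref{l:loc}. If $x,y\in\partial\DD$, follow the circle. If $x\in\partial\DD$ and $y\in\DD$, join $h(y)$ to $h(x)$ by Lemma~\ref{l:loc}, and lift this path until it first meets $\Gamma$. Since $h$ has finite fibres, the lift has small diameter and ends at a point of $\partial\DD$. From there, follow the circle.

2. Let $\gamma$ be a path in $\overline\DD$ with endpoints in $\DD$, and let $V$ be a convex open neighbourhood of it. By Lemma~\ref{l:push} applied to $h(\DD\cap V)$, we can replace $\gamma$ by a path in $\DD\cap V$, with an arbitrarily small increase of the $p_1$--cost.

If $x\in\partial\DD$, take $x_k\in\DD$ converging rapidly to $x$. By statement~1 and the previous observation, $x_k$ is joined to $x_{k+1}$ in $\DD$, with summable costs and diameters. Thus the replacement is also possible when the endpoints are on the circle, the new path being in $\DD$ except at its ends.

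Now cut $[0,1]$ into $n$ equal intervals. Move the points $\sigma(i/n)$, $0<i<n$, very slightly into $\DD$, using statement~1, and replace each of the $n$ pieces. We obtain paths $\sigma_n'$ converging uniformly to $\sigma$, whose pieces have $p_1$--cost at most $Cn^{-1/p_1}$, and such that $|f(\sigma_n'(i/n))-f(\sigma(i/n))|\le n^{-1/p_1}$. After a reparametrization of each piece, the functions $f\circ\sigma'_n$ are uniformly $1/p_1$--H\"older.

Erase the loops of $\sigma_n'$. Since $\sigma$ is injective, the maximal duration of a loop tends to $0$, so both the uniform convergence and the H\"older bound persist. Move the $n-1$ division points slightly along the resulting arc to make the pieces nondegenerate, and parametrize each piece injectively according to its $p_1$--cost. This gives arcs $\sigma_n\to\sigma$ with $f\circ\sigma_n$ uniformly $1/p_1$--H\"older. Since $1/p<1/p_1$, interpolation gives $[f\circ\sigma_n-f\circ\sigma]\to0$.
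\end{proof}

For large $n$, we call $\sigma_n$ a \emph{copy} of $\sigma$.

\subsection{Dissection of a Jordan domain}

Fix a closed Jordan domain $Q_0$ bounded by at most $20$ admissible arcs $\sigma$, and $\eps_0>0$ with $[f\circ\sigma]\le\eps_0$ for each of them. Let $q_0<q_1<q$ and $\eps_j=2^{-j}\eps_0$. If $\delta_j$ decreases to $0$ slowly enough, then $N_{p_0}(Q_0,\eps_j/4,\delta_j/2)\le C\eps_j^{-q_1}$ for all $j\ge0$. For each $j$, put a mass $\eps_j^q$ at every point of a set realizing this number. The sum of all these masses is a finite atomic measure $\mu$; write its total mass as $A\eps_0^q$. Set $\delta(\eps)=\delta_j$ for $\eps_{j+1}<\eps\le\eps_j$. For every $\eps\le\eps_0$ we then have:
\begin{enumerate}
\item[(M)] every point of $Q_0$ is joined to an atom of mass at least $\eps^q$ by a path of $p_1$--cost less than $\eps/2$ and diameter less than $\delta(\eps)/2$.
\end{enumerate}

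Let $\eps\le\eps_0$, and let $\omega\ge\delta(\eps)$ be a continuous nondecreasing function on $[0,1]$. A path is \emph{short} if its $p_1$--cost is less than $\eps$ and its diameter is less than $\delta(\eps)$. An admissible arc $\sigma$ is \emph{small} if
\[
[f\circ\sigma]<\eps\quad\text{and}\quad|\sigma(s)-\sigma(t)|<\omega(|s-t|)\ \text{ for all }s,t\in[0,1].
\]
A short path with distinct endpoints becomes a small arc after loop erasure and reparametrization. Subarcs of small arcs, affinely reparametrized, are small. The inequalities being strict, an arc made of $k$ small arcs has copies made of $k$ small arcs.

Let $Q$ be a closed Jordan domain bounded by a cycle of small arcs. A \emph{dissection} of $Q$ is a finite connected plane graph in $Q$ with small edges, whose outer cycle is the given one, undivided, and whose bounded faces are Jordan domains. The closures of these faces are its \emph{cells}.

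\begin{lemma}\label{l:cut}
Suppose that $Q\subset Q_0$ is bounded by at most $n$ small arcs and that $\mu(\inte Q)\le nA\eps^q$. Then $Q$ has a dissection into at most $C_1n$ cells $R$, each having at most $20$ edges and satisfying $\mu(\inte R)\le A\eps^q$. The constant $C_1$ depends only on $A$.
\end{lemma}

\begin{proof}
We first explain how to \emph{cut through a point}. Let $x$ be interior to a cell, and joined to a point $z$ of an edge $ab$ by an arc which is made of $k$ small arcs and meets the boundary only at $z$. Add this arc temporarily, as a slit. On one side of the slit, copy the boundary arc $a\to z\to x$. On the other side, in the remaining face, copy $x\to z\to b$. Then remove the slit. The cell is now cut by an arc from $a$ to $b$ through $x$, with at most $2k+2$ small edges.

\emph{Step 1: every point is brought close to the graph.} Start with the graph $\partial Q$. Let $U$ be the set of points of $Q$ joined to the current graph by a short path. It is open in $Q$ by Lemma~\ref{l:loc}. If $U\ne Q$, take $x\in\overline U\setminus U$. This point is joined to the graph by two successive short paths, so we can cut through it with at most $6$ edges. Repeat.

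No short path joins a selected point to $\partial Q$ or to an earlier selected point. Hence the atoms attached to these points by~(M) are distinct and lie in $\inte Q$. The procedure therefore stops after at most $An$ cuts. From then on, in any cell of any refinement, every point is joined to the boundary of that cell by a short path inside it.

\emph{Step 2: such a cell $R$, with $k$ edges, can be dissected into at most $k$ cells with at most $20$ edges.} Suppose $k>20$. Divide $\partial R$ into four consecutive blocks of at least five edges. Let $U_i$ be the set of points joined in $R$ to the $i$th block by a short path. These sets cover $R$, contain the respective blocks, and are open in $R$ by Lemma~\ref{l:copy}.

Two opposite sets $U_i$ meet. Indeed, otherwise put $d_i=\mathrm{dist}(\cdot,R\setminus U_i)$. The Poincar\'e--Miranda theorem gives a common zero of $d_1-d_3$ and $d_2-d_4$, and such a point lies in no $U_i$.

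So two vertices in opposite blocks are joined in $R$ by a part of an edge, two short paths, and a part of an edge. Extract an arc made of at most four small arcs, copy it into the interior, and subdivide the copy into exactly four edges. The two new cells have $k_1,k_2\ge9$ edges, with $(k_1-8)+(k_2-8)=k-8$. By induction we end with at most $k-8$ cells.

Applying this to the cells of Step~1, we obtain $O(n)$ cells with at most $20$ edges.

\emph{Step 3: halving the mass.} Choose a finite set $Z$ with $\mu(\inte Q\setminus Z)\le w_0:=A\eps^q/2$. Call $\mu(Z\cap\inte R)$ the \emph{weight} of a cell $R$. Let $R$ have at most $20$ edges and weight $w>0$. We claim that it can be dissected into a bounded number of cells with at most $20$ edges and weight at most $w/2$.

Consider all the cells, in all the dissections of $R$, which have at most $20$ edges and weight larger than $w/2$. The cell $R$ is one of them. Choose among them a cell $R'$ with as few points of $Z$ in its interior as possible. Cut $R'$ through one of these points and apply Step~2. This dissects $R'$ into a bounded number of cells, and by minimality each has weight at most $w/2$.

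Outside $R'$, keep only $\partial R\cup\partial R'$. If these two cycles share at least two vertices, the faces between them are Jordan domains. If they share exactly one vertex, add a copy of a two--edge boundary arc which passes from one cycle to the other. If they are disjoint, join them temporarily by a short arc, with ends on two edges $ab$ and $a'b'$. Copy the boundary arcs from $a$ to $a'$ and from $b$ to $b'$ which run along its two sides, and remove it. In all cases the part of $R$ outside $R'$ is dissected with a bounded number of edges. Its total weight is less than $w/2$, so Step~2 proves the claim.

Apply the claim as long as some cell has weight larger than $w_0$. The treated cells with weight in $(2^lw_0,2^{l+1}w_0]$ have disjoint interiors, so there are at most $2^{1-l}n$ of them. The claim is thus used at most $4n$ times.
\end{proof}

\subsection{Construction of the homeomorphism}

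Let $P=[0,1]^2$ and $P^\circ=[1/3,2/3]^2$. Both boundaries are identified with $\R/\Z$ at constant speed. A \emph{polygon of size $\eps$} is a closed Jordan domain $Q\subset Q_0$ with $\mu(\inte Q)\le A\eps^q$, bounded by $k\le20$ admissible arcs $\sigma$, its \emph{sides}, with $[f\circ\sigma]\le\eps$. Let $\theta_Q:\partial P\to\partial Q$ run along the sides, in the positive direction, on $k$ equal intervals. The domain $Q_0$ is a polygon of size $\eps_0$.

\begin{proposition}\label{p:ext}
The map $\theta_{Q_0}$ extends to a homeomorphism $\Phi:P\to Q_0$ such that $f\circ\Phi$ is $\alpha$--H\"older.
\end{proposition}

\begin{proof}
\emph{Choice of constants.} For an integer $M\ge2$, put $n_*=20M^{q/p}$ and $\lambda=cM^{-q/(2p)}$. Here $c\le1/2$ depends only on $C_1$, and is so small that $\inte P^\circ$ contains at least $C_1n_*$ disjoint closed squares of side $\lambda/3$. Since $\alpha q<2$, we can fix $M$ such that
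\begin{equation}\label{e:M}
2M^{-1/p}\le\lambda^\alpha/2 .
\end{equation}

There are finitely many combinatorial types of plane dissections with a marked boundary vertex, at most $C_1n_*$ cells and at most $20$ edges per cell. For each type, fix a PL drawing in $P^\circ$ with parametrized edges, in which the boundary edges are equal intervals of $\partial P^\circ$. For each of its cells, fix a PL homeomorphism $\chi$ from $P$ onto that cell, which runs along the edges on equal intervals of $\partial P$, and \emph{whose restriction to $P^\circ$ is a similarity of ratio $\lambda$}.

This is possible. Start from any drawing and pick a tiny square inside each cell. Send these squares onto disjoint squares of side $\lambda/3$ by a PL homeomorphism of $P^\circ$ fixing the boundary. Then extend the prescribed maps over the annulus $P\setminus P^\circ$. Let $\Lambda\ge1$ be a common bi--Lipschitz constant of the finitely many maps $\chi$.

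\emph{The collar of a polygon.} Let $Q$ be a polygon of size $\eps$ with $k$ sides, and let $m$ be a large multiple of $2k$. Identify $P\setminus\inte P^\circ$ radially with $(\R/\Z)\times[0,1]$, the height $0$ corresponding to $\partial P$. Define closed broken lines $Z_0,\dots,Z_{m+1}$ with vertices above the points $i/m$. All vertices of $Z_0$ have height $0$. The line $Z_j$ is obtained from $Z_{j-1}$ by raising the vertices with $i\equiv j\pmod2$ to the height $\min(j/m,1)$. Then $Z_{m+1}=\partial P^\circ$.

These lines cut the annulus into cells with four edges. Up to translation and scaling by $1/m$, these cells have three possible shapes: a diamond and two triangles. Each has a chart $\chi$, defined on $P$ and mapping its sides affinely onto the four edges, with $\Lip\chi\le C/m$ and $\Lip\chi^{-1}\le Cm$.

We reproduce this picture in $Q$. Put $\theta_0=\theta_Q$. To obtain $\theta_j$ from $\theta_{j-1}$, replace the arcs parametrized by $[(i-1)/m,(i+1)/m]$, for $i\equiv j\pmod 2$, one after the other, by copies inside the current Jordan curve. Each replacement cuts off a domain with four sides, which we call a \emph{collar child} of $Q$. As the copy converges to the arc, every fixed interior point of the current domain eventually lies outside this child. The mass of the interior of the child therefore tends to $0$.

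By Lemma~\ref{l:copy} we may thus take all $\theta_j$ as close to $\theta_0$ as we wish, both uniformly and in the sense of $[f\circ\theta_j-f\circ\theta_0]$, and arrange that each collar child is a polygon of size $2\eps(k/m)^{1/p}$. We require in particular that $|f\circ\theta_j-f\circ\theta_0|\le\eps m^{-1/p}$.

\emph{The core of a polygon.} Let $Q^\circ$ be the domain bounded by $\theta_{m+1}$. Cut each of its $k$ sides into $M$ equal parts, and put $\eps'=2\eps M^{-1/p}$. Suppose that $Q$ belongs to generation $n$ of the construction, and let $\omega_n$ be the maximum of the moduli of continuity of the sides of that generation. If the copies are close enough, the $kM$ parts are small for the parameters $\eps'$ and
\begin{equation}\label{e:omega}
\omega(t)=\max\bigl(\delta(\eps'),\ \omega_n(t/2)+2^{-n}\bigr),
\end{equation}
and the moduli of continuity of the sides of the collar children are also bounded by $\omega$.

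We have $kM\le n_*$ and $\mu(\inte Q^\circ)\le n_*A\eps'^q$. Lemma~\ref{l:cut} dissects $Q^\circ$ into at most $C_1n_*$ polygons of size $\eps'$, the \emph{core children} of $Q$. We use for them the drawing in $P^\circ$ and the charts $\chi$ fixed above.

Let $\Sigma_Q\subset P$ be the union of the lines $Z_j$ and of this drawing. The parametrizations of the edges define an embedding $\Theta_Q:\Sigma_Q\to Q$ which extends $\theta_Q$. With a constant $C_2$ independent of $Q$ and $m$,
\begin{equation}\label{e:skel}
|f(\Theta_Q(x))-f(\Theta_Q(y))|\le C_2\,\eps\,|x-y|^{\alpha}\qquad(x,y\in\Sigma_Q).
\end{equation}
This even holds with the exponent $1/p$. In $P^\circ$, it follows from the finiteness of the number of drawings. In the annulus, two points at distance less than a small multiple of $1/m$ lie on equal or adjacent edges, and the angles are bounded below. For more distant points, compare each $f\circ\theta_j$ with $f\circ\theta_0$. For one point in each region, pass through $\partial P^\circ$.

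\emph{Iteration.} Starting from $Q_0$, with the identity as chart, we apply this subdivision repeatedly. A child of $Q$ with local chart $\chi$ receives the chart $\chi_Q\circ\chi$. Let $L_Q$ and $L_Q^\circ$ be the Lipschitz constants of the inverses of $\chi_Q$ and of $\chi_{Q|P^\circ}$. We can ensure that every polygon $Q$ of generation $n$, of size $\eps_Q$, satisfies
\begin{gather}
\eps_Q\le2^{-n}\eps_0,\qquad \eps_Q(L_Q^\circ)^\alpha\le2^{-n}\eps_0,\qquad\eps_QL_Q^\alpha\le2^{-n}\Lambda\eps_0,\label{e:inv1}\\
\Lip(\chi_{Q|P^\circ})\le2^{-n},\qquad\diam\chi_Q(P)\le2^{1-n}.\label{e:inv2}
\end{gather}
For a core child $Q'$ we have $\chi(P)\subset P^\circ$, so that $L_{Q'}^\circ\le L_Q^\circ/\lambda$ and $L_{Q'}\le\Lambda L_Q^\circ$. The inequalities follow from~\eqref{e:M} and $\lambda\le1/2$. For a collar child they hold as soon as $m$ is large enough, depending on $Q$, because $\alpha<1/p$.

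By~\eqref{e:omega}, $\omega_{n+1}(t)\le\max(\delta(2^{-n}\eps_0),\omega_n(t/2)+2^{-n})$. Hence
\[
\omega_{n+l}(1)\le\max\bigl(\delta(2^{-n}\eps_0),\ \omega_n(2^{-l})\bigr)+2^{1-n}.
\]
Letting $l$ and then $n$ tend to infinity shows that $\omega_n(1)\to0$. A polygon of generation $n$ has diameter at most $20\,\omega_n(1)$, so these diameters tend to $0$ uniformly.

By the Schoenflies theorem, there is a homeomorphism $\Phi_n:P\to Q_0$ which, for every $Q$ of generation $n$, maps $\chi_Q(P)$ onto $Q$ and satisfies $\Phi_n\circ\chi_Q=\theta_Q$ on $\partial P$. Every $\Phi_{n'}$ with $n'\ge n$ has the same two properties. The diameters tend to $0$ on both sides, so $(\Phi_n)$ and $(\Phi_n^{-1})$ converge uniformly. The limit $\Phi$ is a homeomorphism.

Let $\Sigma_n$ be the union of the curves $\chi_Q(\partial P)$ of generation $n$, and let $h_n$ be the $\alpha$--H\"older constant of $f\circ\Phi$ on $\Sigma_n$. By~\eqref{e:skel} and~\eqref{e:inv1}, the constant on $\Sigma_{n+1}\cap\chi_Q(P)$ is at most $2^{-n}C_2\Lambda\eps_0$. If two points of $\Sigma_{n+1}$ lie in different sets $\chi_Q(P)$, the segment between them meets the boundaries of both. Therefore
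\[
h_{n+1}\le h_n+2^{1-n}C_2\Lambda\eps_0 .
\]
So $(h_n)$ is bounded. Since $\bigcup_n\Sigma_n$ is dense in $P$ by~\eqref{e:inv2}, $f\circ\Phi$ is $\alpha$--H\"older.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t:det}]
By Lemma~\ref{l:loc}, every square annulus contains a frame of finite $p_0$--cost, and hence a Jordan curve of finite $p_0$--cost surrounding its hole. Take a sequence of disjoint nested such curves exhausting the plane, and join each to the next by two disjoint arcs of finite $p_0$--cost. We obtain a locally finite decomposition of $\R^2$ into Jordan domains with at most six edges. Parametrize the edges admissibly.

Draw an isomorphic locally finite PL decomposition of $\R^2$. Identify each of its cells with $P$ by a PL map respecting the parametrizations of the edges, and apply Proposition~\ref{p:ext} to each domain. The resulting maps agree along the edges and define a homeomorphism $\varphi$ of $\R^2$. The function $f\circ\varphi$ is $\alpha$--H\"older on each closed cell, hence locally $\alpha$--H\"older.
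\end{proof}

\section{Proof of Theorem~\ref{t:opt}}\label{s:p2}

\subsection{The upper bound}

For $z\in\Z^2$, let $A_z$ be the event that the value of $X$ at the centre of $z+P$ exceeds its maximum on $z+\partial P$ by more than $1$. The support of the law of $X$ contains the Cameron--Martin space, so~(X3) shows that these events have a common probability $c_0>0$.

The Gaussian family $(X(z+\cdot)-X(z))_{z\in\Z^2}$ is stationary, and its covariances tend to $0$ by the Riemann--Lebesgue lemma. It is therefore mixing. Hence the proportion of the events $A_z$ which occur, over any sequence of finite sets of cardinality tending to infinity, converges in probability to $c_0$.

We now use~(X1) and $\det r^{E_0}=r^2$, and pass to a subsequence. Almost surely, for arbitrarily small $r$, the square $P$ contains at least $c_0r^{-2}/2$ parallelograms $V$ with disjoint interiors such that, $x_V$ being the centre of $V$,
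\[
X(x_V)>\max_{\partial V}X+r^{H_0}.
\]

Suppose that $X\circ\varphi$ satisfies the inequality of Definition~\ref{d:holder} on $K=\varphi^{-1}(P)$, for some $D$ and $s$. Define $t$ by $C_Kt^s=r^{H_0}$. For small $r$, the ellipse $\{\varphi^{-1}(x_V)+t^Du:|u|\le1\}$ cannot meet $\varphi^{-1}(\partial V)$, so it lies in $\varphi^{-1}(\inte V)$. These ellipses are disjoint subsets of $K$ of area $\pi t^2$. Thus $r^{-2+2H_0/s}$ stays bounded along a sequence $r\to0$, and $s\le H_0$. This proves statement~1.

\subsection{Crossings of small variation}

\begin{lemma}\label{l:cross}
Given two opposite sides of a rectangle, there is a random variable $L$ with moments of all orders such that, for $f=X$, these sides are virtually joined in the rectangle at $1$--cost $L$.
\end{lemma}

\begin{proof}
By stationarity of the increments, we put a corner of the rectangle at the origin. After that only~(X2) and~(X3) are used. So we may assume, by a linear change of coordinates, that we are joining the vertical sides of $P$. Let $F$ be the PL interpolation of $X$ on the triangulated square grid of mesh $2^{-\ell}$. All constants below are independent of $\ell$ and of the level $t$.

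For $j\ge0$, put $y_j=(1+2^{-j})/2$ and $S_j=[0,1]\times[0,y_j]$. Let $k_j=k_j(t)$ be the number of components of $S_j\cap\{F>t\}$ which meet both horizontal sides of $S_j$. Each contains one of the components counted by $k_{j+1}$, and also a vertex of the bottom side. Thus
\[
k_j\le k_{j+1}\le2^\ell+1 .
\]
We shall prove that all moments of $k_0$ are bounded.

Assume first that $j+2\le\ell$. Choose $b\ge0$ smooth with compact support, equal to $0$ below the height $y_{j+1}$ and to $1$ on the top side of $S_j$. By~(X3), we can do this with Cameron--Martin norm $1/a\le C^{j+1}$. Then $X=X'+\zeta ab$, where $\zeta$ is a standard normal variable independent of $X'$. Let $F_u$ be the interpolation of $X'+uab$, so that $F=F_\zeta$.

On $S_{j+1}$ the function $F_u$ does not depend on $u$. Hence $v=k_{j+1}$, and the $v$ components which it counts, are determined by $X'$. Let $N(u)$ be the number of components of $S_j\cap\{F_u>t\}$ containing at least one of them. The function $N$ is nonincreasing, with values in $[0,v]$. For any $\Delta>0$ determined by $X'$, it follows that
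\begin{equation}\label{e:drop}
\E\bigl[N(\zeta)-N(\zeta+\Delta)\,\big|\,X'\bigr]\le\int_\R\bigl(N(u)-N(u+\Delta)\bigr)du\le\Delta v .
\end{equation}

Let $W$ be three times the $\beta$--H\"older constant of $X$ on $P$. It bounds that of $F$ on the top side of $S_j$. Suppose that two components of $S_j\cap\{F>t\}$ meet this side at points whose distance is at most $(a\Delta/W)^{1/\beta}$. Then $F_{\zeta+\Delta}>t$ on the segment between these points, so the components merge when $\zeta$ is increased by $\Delta$. The $k_j$ crossing components thus merge into at most $1+(W/(a\Delta))^{1/\beta}$ components, and
\[
k_j\le N(\zeta)-N(\zeta+\Delta)+1+\bigl(W/(a\Delta)\bigr)^{1/\beta}.
\]

If $v=0$ then $k_j=0$. Otherwise take $\Delta=v^{-\beta/2}$. For an integer $n\ge2$, the bound $k_j^n\le v^{n-1}k_j$ and~\eqref{e:drop} give
\[
\E k_j^n\le\E v^{n-\beta/2}+C^{j+1}\,\E\bigl[(1+W^{1/\beta})v^{n-1/2}\bigr].
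\]
Put $M_j=1+\E k_j^n$ and $\vartheta=1-\beta/(2n)<1$. By H\"older's inequality and~(X2),
\[
M_j\le C_n^{\,j+1}M_{j+1}^{\vartheta}.
\]
This also holds when $j+2>\ell$, since then $k_j\le2^{j+1}+1$. For fixed $\ell$ the sequence $(M_j)$ is bounded, so iterating yields
\[
\log M_0\le\log C_n\sum_{j\ge0}(j+1)\vartheta^j<\infty ,
\]
uniformly in $\ell$ and $t$.

If $t$ is not a vertex value of $F$, the components counted by $n(t)$ in Lemma~\ref{l:taut} are disjoint broken lines from bottom to top. Each borders a component counted by $k_0(t)$, and such a component borders at most two of them. Hence $n(t)\le2k_0(t)$. Moreover $n(t)=0$ for $|t|>\max_P|X|$. There is therefore a left--right crossing along which the total variation of $F$ is at most
\[
L_\ell=2\int_\R k_0(t)\,\mathbf 1_{\{|t|\le\max_P|X|\}}\,dt .
\]
By the inequalities of Minkowski and Cauchy--Schwarz, and the Gaussian tail of $\max_P|X|$, each moment of $L_\ell$ is bounded in $\ell$. Since $F\to X$ uniformly as $\ell\to\infty$, Fatou's lemma shows that $L=1+\liminf_\ell L_\ell$ has the required properties.
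\end{proof}

In particular $X$ almost surely satisfies~(G$_1$). Fix $p>1$. Apply Lemmas~\ref{l:cross} and~\ref{l:relax} to a rectangle slightly longer and thinner than a given one. We conclude that \emph{the given rectangle has a crossing, in a prescribed direction, whose $p$--cost is bounded by a random variable with moments of all orders}.

\subsection{End of the proof}

Choose $r\in(0,1)$, and then $T>4$, such that
\[
r^{E_0}[-4,4]^2\subset(-1,1)^2,\qquad r^{-E_0}[-4,4]^2\subset(1-T,T-1)^2 .
\]
For $j\ge0$ and $z\in\Z^2$, let $G_{j,z}(u)=r^{jE_0}(z+u)$. By~(X1), the field $r^{-jH_0}\bigl(X\circ G_{j,z}-X(G_{j,z}(0))\bigr)$ has the law of $X$. For this field, choose as above a frame between $[-2,2]^2$ and $[-3,3]^2$, and a lengthwise crossing of $[-T,T]\times[-1,1]$. Let $Y_{j,z}$ be the image under $G_{j,z}$ of the union of these five paths. It is connected.

Let $K$ be compact and $0<s<H_0$. For each $j$, there are $O(r^{-2j})$ indices $z$ such that $G_{j,z}(P)$ meets $K$. By the moment bound and the Borel--Cantelli lemma, there is an almost surely finite $C$ such that, for all these $j$ and $z$, any two points of $Y_{j,z}$ are joined inside $Y_{j,z}$ at $p$--cost at most $Cr^{js}$.

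Let $x\in K$, and choose $z_j$ with $x\in G_{j,z_j}(P)$. By the choice of $r$ and $T$,
\[
G_{j+1,z_{j+1}}\bigl([-3,3]^2\bigr)\subset G_{j,z_j}\bigl((-2,2)^2\bigr),\qquad
G_{j,z_j}\bigl([-3,3]^2\bigr)\subset G_{j+1,z_{j+1}}\bigl((-T,T)^2\bigr).
\]
The long crossing of level $j+1$ thus has points both inside and outside the frame of level $j$. Hence $Y_{j+1,z_{j+1}}$ meets $Y_{j,z_j}$.

By concatenation, any point of $Y_{j,z_j}$ is joined to $x$ by a path of $p$--cost $O(r^{js})$, whose diameter tends to $0$ with $1/j$, uniformly in $x$. Selecting one point in each relevant $Y_{j,z}$, we obtain $N_p(K,\eps,\delta)=O(\eps^{-2/s})$ for every $\delta>0$.

Let $K$, $p$ and $s$ run through countable families. Almost surely, $X$ has property $\mathcal P(p,q)$ for all $p>1$ and $q>2/H_0$. Together with Lemma~\ref{l:loc} and loop erasure, this proves statement~2. Since $H_0<1$, Theorem~\ref{t:det} then gives $\alpha_{\rm top}(X)\ge H_0$. Statement~1 with $D=\mathrm{Id}$ gives the reverse inequality, which proves statement~3. \qed

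\end{document}
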